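\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}

\title{A Short Proof That Operator-Like Wavelets\\Outperform Sinusoids on Sparse AR(1) Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\e}{\mathrm{e}}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Hbb}{\mathbb{H}}
\newcommand{\Dbb}{\mathbb{D}}
\newcommand{\Hbold}{\mathbf{H}}
\newcommand{\Lbold}{\mathbf{L}}
\newcommand{\Qbold}{\mathbf{Q}}
\newcommand{\gbold}{\mathbf{g}}
\newcommand{\hbold}{\mathbf{h}}
\newcommand{\nbold}{\mathbf{n}}
\newcommand{\sbold}{\mathbf{s}}
\newcommand{\wbold}{\mathbf{w}}
\newcommand{\ybold}{\mathbf{y}}
\newcommand{\lbold}{\boldsymbol{\ell}}
\newcommand{\Red}{\mathrm{R}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\DCT}{\mathrm{DCT}}
\newcommand{\OpWT}{\mathrm{OpWT}}

\newtheorem{note}{Note}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}

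\begin{document}
\maketitle

\begin{abstract}
Sinusoidal bases decouple Gaussian first-order auto-regressive (AR(1)) processes, but not their heavy-tailed counterparts. A theorem of Pad and Unser makes this precise for symmetric-alpha-stable (S$\alpha$S) innovations with $0<\alpha<2$. As the block length grows, the redundancy left by the discrete cosine transform (DCT) diverges and its denoising gain vanishes, whereas operator-like wavelets keep a finite redundancy and a positive gain. In this paper, we derive the full theorem from two elementary bounds on the dispersion of a single transform coefficient. The first says that a unit vector with small entries produces a large dispersion. The second controls the dispersion of a wavelet coefficient by the length of its support. The proof needs no spectral asymptotics and no closed-form wavelet norms, and it treats L\'evy and damped processes together. It applies to the DCT itself as well as to the Karhunen-Lo\`eve transform (KLT), and it gives explicit bounds at finite block lengths.
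\end{abstract}

\section{Introduction}
Many compression and denoising methods apply an orthogonal transform and then handle each coefficient separately. Their success depends on how close to independent the coefficients are. For Gaussian AR(1) processes, the KLT achieves exact independence, and Fourier-type transforms such as the DCT match it asymptotically~\cite{Pearl1973,Unser1984}.

For sparse signals, the evidence favors wavelets. Independent-component analysis of processes with jumps was found to produce wavelet-like bases~\cite{Cardoso1999}. Wavelets adapted to a differential operator were constructed in~\cite{Khalidov2006}, and the experiments of~\cite{Unser2014} showed that they approximate Cauchy-driven AR(1) signals better than the DCT does. Pad and Unser then established an asymptotic comparison for all non-Gaussian S$\alpha$S AR(1) processes, in terms of both redundancy and mean-square error (MSE)~\cite[Theorem~1]{Pad2013}.

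Their argument, which is the only one that we know, relies on explicit computation. On the sinusoidal side, it uses a singular-value decomposition of the model, the closed-form AR(1) eigenvectors~\cite{Ray1970}, the roots of a transcendental equation, and a limiting empirical distribution. This computation concerns the KLT. The DCT enters through its equivalence with the KLT, which is a second-order property and does not by itself control $\alpha$-norms. On the wavelet side, the norms are obtained from a matrix recursion and estimated separately for L\'evy and damped processes.

In this paper, we replace both computations by one pair of inequalities (Property~\ref{prop:disp}). The main observation is that the whitening filter has only two taps, so that it can increase an $\alpha$-norm by at most a constant factor. Hence, it is enough to inspect the entries of the basis vectors, and nothing has to be diagonalized. Several ideas are retained from~\cite{Pad2013}: the reduction of both criteria to $\alpha$-norms, the comparison of the $\alpha$-norm of a sinusoid with its $2$-norm, and the grouping of wavelets by scale. The fact that the wavelets act on the innovation through localized kernels goes back to~\cite{Khalidov2006,Unser2014}. We prove everything that we use from these works.

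We first recall the two criteria (Section~\ref{sec:measures}), and then the model and the transforms (Section~\ref{sec:model}). Section~\ref{sec:disp} contains the estimates for a single coefficient. The theorem is stated in Section~\ref{sec:results} and proved in Appendix~\ref{app:proof}. Appendix~\ref{app:klt} is needed only for the KLT.

\section{Performance Measures}\label{sec:measures}
Let $\sbold$ be a random vector in $\mathbb{R}^N$, let $\Hbold$ be an orthogonal matrix with rows $\hbold_1,\dots,\hbold_N$, and let $\ybold=\Hbold\sbold$. We use the two criteria of~\cite{Pad2013}.

\subsubsection{Compression}
The redundancy of entry-wise coding is the normalized Kullback-Leibler divergence
\begin{align}
\Red(\Hbold)&=\frac1N\,\Dbb(p_{\ybold}\,\|\,p_{y_1}\cdots p_{y_N})\nonumber\\
&=\frac1N\sum_{i=1}^N\Hbb(y_i)-\frac1N\Hbb(\ybold),\label{eq:R}
\end{align}
where $\Hbb$ denotes differential entropy.

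\subsubsection{Denoising}
Suppose that a scalar $x$ is observed as $z=x+n$, where $n$ is an independent centered Gaussian variable of variance $\sigma^2>0$. Estimating $x$ from $z$ is equivalent to estimating $n$. Thus, whether or not $x$ has moments, the minimum MSE is
\begin{equation}\label{eq:mmse}
\mathrm{mmse}(x)=\Ebb\big\{(n-\Ebb\{n|z\})^2\big\}.
\end{equation}
The density $\varphi$ of $n$ satisfies $u\varphi(u)=-\sigma^2\varphi'(u)$. Differentiating $p_z(u)=\Ebb\{\varphi(u-x)\}$ therefore gives Stein's formula $\Ebb\{n|z\}=-\sigma^2p_z'(z)/p_z(z)$~\cite{Stein1981}, so that
\begin{equation}\label{eq:stein}
\mathrm{mmse}(x)=\sigma^2-\sigma^4\int\frac{p_z'(u)^2}{p_z(u)}\,\drm u.
\end{equation}
Now, let $\sbold$ be observed in independent white Gaussian noise $\nbold$ of variance $\sigma^2$. Since $\Hbold\nbold$ has the same law as $\nbold$, the best entry-wise denoiser in the transform domain has the per-sample error
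\begin{equation}\label{eq:MSE}
\MSE(\Hbold)=\frac1N\sum_{i=1}^N\mathrm{mmse}(y_i).
\end{equation}

\section{Modeling and Transform-Domain Analysis}\label{sec:model}
\subsection{S$\alpha$S AR(1) Processes}
Fix $0<\alpha<2$, a damping parameter $\kappa\ge0$, and a sampling period $T>0$, and set $\rho=\e^{-\kappa T}\in(0,1]$. Let $w_1,\dots,w_N$ be independent, with common characteristic function $\e^{-|c\omega|^\alpha}$ for some fixed $c>0$. The signal is
\begin{equation}\label{eq:model}
s_j=\rho s_{j-1}+w_j,\qquad s_0=0.
\end{equation}
Equivalently, $\Lbold\sbold=\wbold$, where $\Lbold$ has ones on its diagonal and $-\rho$ just below it.\footnote{The indices of $\Lbold^{-1}$ are interchanged in~\cite[Eq.~(23)]{Pad2013}. We follow the causal recursion~\cite[Eq.~(18)]{Pad2013}, to which the wavelets are matched.} The case $\kappa=0$ is the L\'evy process. The stationary initial condition is covered by Note~\ref{note:stat}.

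We need two textbook facts about stable laws. First, $w_1$ has a bounded density and finite absolute moments of all orders in $(0,\alpha)$~\cite[Ch.~1]{Samorodnitsky1994}, so that $\Hbb(w_1)$ is finite. Second, $w_1$ is a Gaussian scale mixture~\cite[Prop.~1.3.1]{Samorodnitsky1994}:
\begin{equation}\label{eq:mixture}
w_1\overset{d}{=}\sqrt V\,G,
\end{equation}
where $G$ is standard Gaussian and $V>0$ is independent of $G$.

\subsection{Operator-Like Wavelets}\label{sec:wav}
Let $N=2^K$ and $\lbold_k=[1,\rho,\dots,\rho^{2^k-1}]$. The wavelet at scale $k\ge1$ is the unit vector with $2^k$ entries given by
\begin{equation}\label{eq:wavelet}
\boldsymbol{\psi}_k\propto\big[-\rho^{2^{k-1}}\lbold_{k-1},\ \lbold_{k-1}\big].
\end{equation}
Since $\lbold_k=[\lbold_{k-1},\ \rho^{2^{k-1}}\lbold_{k-1}]$, we have that
\begin{equation}\label{eq:moment}
\langle\boldsymbol{\psi}_k,\lbold_k\rangle=0.
\end{equation}
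For each $k=1,\dots,K$, split $\{1,\dots,N\}$ into $N2^{-k}$ consecutive blocks of length $2^k$. The operator-like wavelet transform (OpWT) has one row per block, equal to $\boldsymbol{\psi}_k$ on that block and to zero elsewhere. It is completed by the coarse row $\lbold_K/\|\lbold_K\|_2$. These $N$ rows are orthonormal by~\eqref{eq:moment}, because every coarser row is a multiple of $\lbold_k$ on a block of scale $k$. Up to the order of its rows, this is the matrix of~\cite[Eq.~(54)]{Pad2013}. For $\kappa=0$, it is the Haar transform.

\subsection{Sinusoidal Transforms}\label{sec:sin}
We call a sequence of orthogonal $N\times N$ matrices \emph{flat} if the largest absolute value of their entries tends to zero as $N\to\infty$. The DCT is flat, since its entries are cosines multiplied by $\sqrt{1/N}$ or $\sqrt{2/N}$~\cite{Ahmed1974}. The KLT, whose rows are the unit eigenvectors of the covariance matrix of the Gaussian version of the process, is flat too (Appendix~\ref{app:klt}). We use nothing else about these transforms.

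\section{Dispersion of a Transform Coefficient}\label{sec:disp}
For a unit vector $\hbold\in\mathbb{R}^N$, \eqref{eq:model} gives $\langle\hbold,\sbold\rangle=\langle\gbold,\wbold\rangle$, where
\begin{equation}\label{eq:g}
g_j=\sum_{m=j}^N\rho^{m-j}h_m,\qquad h_j=g_j-\rho g_{j+1},
\end{equation}
with $g_{N+1}=0$. We define the \emph{dispersion} of $\hbold$ as
\begin{equation}
d(\hbold)=\Big(\sum_{j=1}^N|g_j|^\alpha\Big)^{1/\alpha}.
\end{equation}
By multiplying characteristic functions, we see that $y_i\overset{d}{=}d(\hbold_i)w_1$. Hence, $\Hbb(y_i)=\Hbb(w_1)+\log d(\hbold_i)$. Also, $\Hbb(\ybold)=N\Hbb(w_1)$, because $|\det\Hbold\Lbold^{-1}|=1$. With $\nu(t)=\mathrm{mmse}(tw_1)$, the criteria \eqref{eq:R} and \eqref{eq:MSE} become
\begin{align}
\Red(\Hbold)&=\frac1N\sum_{i=1}^N\log d(\hbold_i),\label{eq:Rd}\\
\MSE(\Hbold)&=\frac1N\sum_{i=1}^N\nu\big(d(\hbold_i)\big).\label{eq:MSEd}
\end{align}

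\begin{property}[Bounds on the dispersion]\label{prop:disp}
Every unit vector $\hbold$ satisfies
\begin{equation}\label{eq:lower}
d(\hbold)^\alpha\ge\frac{1}{4\|\hbold\|_\infty^{2-\alpha}}\ge\frac14.
\end{equation}
If $\hbold$ and $\gbold$ vanish outside a block of $M$ indices, then
\begin{equation}\label{eq:upper}
d(\hbold)\le M^{\frac12+\frac1\alpha}.
\end{equation}
\end{property}
\begin{IEEEproof}
By \eqref{eq:g}, $h_j^2\le2(g_j^2+g_{j+1}^2)$. Since $u\mapsto u^{\alpha/2}$ is subadditive, $|h_j|^\alpha\le2(|g_j|^\alpha+|g_{j+1}|^\alpha)$. Thus,
\[
1=\sum_jh_j^2\le\|\hbold\|_\infty^{2-\alpha}\sum_j|h_j|^\alpha\le4\|\hbold\|_\infty^{2-\alpha}d(\hbold)^\alpha.
\]
As $\|\hbold\|_\infty\le1$, this gives \eqref{eq:lower}. For \eqref{eq:upper}, each of the at most $M$ nonzero entries of $\gbold$ satisfies $|g_j|\le\|\hbold\|_1\le\sqrt M$.
\end{IEEEproof}

\begin{property}[Scalar denoising]\label{prop:nu}
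We have $0\le\nu(t)<\sigma^2$ for all $t>0$, and $\nu(t)\to\sigma^2$ as $t\to\infty$.
\end{property}
\begin{IEEEproof}
The integral in \eqref{eq:stein} is positive, because the smooth density $p_z$ cannot be constant. For the limit, use \eqref{eq:mixture} and reveal $V$ to the estimator. This cannot increase the error \eqref{eq:mmse}, and it makes the problem Gaussian. Therefore,
\[
\nu(t)\ge\Ebb\left\{\frac{\sigma^2t^2V}{\sigma^2+t^2V}\right\},
\]
which tends to $\sigma^2$ by monotone convergence.
\end{IEEEproof}

\begin{note}
Property~\ref{prop:nu} is used without proof in~\cite{Pad2013}, and we claim no novelty for it. The side-information argument is standard, and the limit is an instance of the results on absolutely continuous inputs in~\cite{Wu2011}.
\end{note}

\section{Results for Sinusoidal and Wavelet Transformations}\label{sec:results}
We can now state the theorem of Pad and Unser. For the OpWT, $N$ runs through the powers of two, which are the lengths at which this transform is defined.

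\begin{theorem}\label{th:main}
Let $0<\alpha<2$ and $\kappa\ge0$. Then, the following limits exist and satisfy
\begin{equation}\label{eq:part1}
\lim_{N\to\infty}\Red(\OpWT)<\lim_{N\to\infty}\Red(\DCT)=\infty
\end{equation}
and
\begin{equation}\label{eq:part2}
\lim_{N\to\infty}\MSE(\OpWT)<\lim_{N\to\infty}\MSE(\DCT)=\sigma^2.
\end{equation}
The same holds if the DCT is replaced by the KLT or by any other flat sequence of orthogonal transforms.
\end{theorem}

Appendix~\ref{app:proof} deduces the theorem from Properties~\ref{prop:disp} and~\ref{prop:nu}. It also shows that, for every $N=2^K$ and every $\kappa\ge0$,
\begin{align}
\Red(\DCT)&\ge\Big(\frac1\alpha-\frac12\Big)\log\frac N2-\frac2\alpha\log2,\label{eq:finDCT}\\
\Red(\OpWT)&\le\Big(1+\frac2\alpha\Big)\log2.\label{eq:finWT}
\end{align}

\begin{note}\label{note:stat}
For $\kappa>0$, the stationary process is obtained by replacing $w_1$ in \eqref{eq:model} by $aw_1$, where $a=(1-\rho^\alpha)^{-1/\alpha}$. This replaces $g_1$ by $ag_1$, which multiplies each dispersion by a factor in $[1,a]$. The wavelet rows are unaffected, since they have $g_1=0$ by \eqref{eq:vanish} below. The only other change is an additional term $-(\log a)/N$ in \eqref{eq:Rd}. Hence, all the limits in Theorem~\ref{th:main} are the same for the stationary process.
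\end{note}

\section{Summary and Future Studies}
We have traced the advantage of operator-like wavelets to two simple features. Sinusoidal basis vectors have uniformly small entries, so that all their dispersions diverge when $\alpha<2$. A wavelet at scale $k$ involves at most $2^k$ innovations, so that its log-dispersion is $\mathcal{O}(k)$, while its scale has weight $2^{-k}$. Both parts of the theorem of~\cite{Pad2013} follow by averaging.

Like the original theorem, our result compares given transforms. It does not settle the exact optimality of operator-like wavelets for $\alpha\le1$, which was observed numerically in~\cite{Pad2013} and would require sharper estimates. Higher-order models are another natural direction, since the proof of \eqref{eq:lower} relies only on the finite length of the whitening filter.

\appendices
\section{Flatness of the KLT}\label{app:klt}
Let $N\ge4$. For the Gaussian version of \eqref{eq:model}, the inverse covariance is proportional to $\Qbold=\Lbold^\top\Lbold$. This matrix is tridiagonal, with off-diagonal entries $-\rho$ and diagonal $(1+\rho^2,\dots,1+\rho^2,1)$. For the stationary Gaussian process, the first diagonal entry is $1$ instead. This structure and the resulting sinusoidal eigenvectors are classical (see~\cite{Ray1970} and~\cite[Sec.~2]{Reznik2026}). We do not need to know their frequencies, phases, or amplitudes.

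In either case, let $\Qbold\hbold=\lambda\hbold$ with $\|\hbold\|_2=1$. Gershgorin's circle theorem gives $|\lambda-1-\rho^2|\le2\rho$, so that $\lambda=1+\rho^2-2\rho\cos\omega$ for some real $\omega$. The interior rows of the eigenvalue equation read $h_{i-1}+h_{i+1}=2\cos(\omega)h_i$. It follows that
\begin{equation}\label{eq:threeterm}
h_{i-m}+h_{i+m}=2\cos(m\omega)h_i
\end{equation}
whenever the indices lie in $\{1,\dots,N\}$. Indeed, the two sides agree for $m=0,1$, and both obey $u_{m+1}=2\cos(\omega)u_m-u_{m-1}$.

Let $M=\lfloor N/4\rfloor$. For $j\le N/2$, \eqref{eq:threeterm} gives
\[
|h_j|\le2|h_{j+m}|+|h_{j+2m}|,\qquad m=1,\dots,M.
\]
Taking the $2$-norm over $m$ yields $\sqrt M\,|h_j|\le3$. For $j>N/2$, use the indices $j-m$ and $j-2m$ instead. Thus, $\|\hbold\|_\infty\le3/\sqrt{\lfloor N/4\rfloor}$, and the KLT is flat.

\section{Proof of Theorem~\ref{th:main}}\label{app:proof}
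\subsection{Proof of Part 1 (Equation~\eqref{eq:part1})}
For a flat sequence of transforms, \eqref{eq:lower} and $\alpha<2$ imply that
\begin{equation}\label{eq:diverge}
\min_{1\le i\le N}d(\hbold_i)\to\infty.
\end{equation}
Hence, $\Red\to\infty$ by \eqref{eq:Rd}. For the DCT, inserting $\|\hbold_i\|_\infty\le\sqrt{2/N}$ in \eqref{eq:lower} gives \eqref{eq:finDCT}.

Now, let $\hbold$ be the wavelet row on the block $\{b,\dots,b+2^k-1\}$. By \eqref{eq:g}, $\gbold$ vanishes to the right of this block. By \eqref{eq:moment}, we also have that
\begin{equation}\label{eq:vanish}
g_j=\rho^{b-j}\langle\boldsymbol{\psi}_k,\lbold_k\rangle=0\qquad\text{for }j\le b.
\end{equation}
Within the block, $\gbold$ is determined by $\boldsymbol{\psi}_k$. Thus, $d(\hbold)$ is a number $d_k$ that depends on neither $b$ nor $N$. Let $d_K^*$ be the dispersion of the coarse row. Since a fraction $2^{-k}$ of the rows has scale $k$, every function $f$ satisfies
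\begin{equation}\label{eq:scales}
\frac1N\sum_{i=1}^Nf\big(d(\hbold_i)\big)=\sum_{k=1}^K2^{-k}f(d_k)+2^{-K}f(d_K^*).
\end{equation}
Property~\ref{prop:disp} with $M=2^k$ gives
\begin{equation}\label{eq:logd}
-\frac2\alpha\log2\le\log d_k\le k\Big(\frac12+\frac1\alpha\Big)\log2.
\end{equation}
With $M=N$, it gives the same bounds for $d_K^*$, with $k=K$. Taking $f=\log$ in \eqref{eq:scales}, we conclude that
\[
\lim_{N\to\infty}\Red(\OpWT)=\sum_{k=1}^\infty2^{-k}\log d_k,
\]
where the series converges absolutely. This proves \eqref{eq:part1}. The bound \eqref{eq:finWT} follows from \eqref{eq:scales} and \eqref{eq:logd}, since $\sum_{k=1}^Kk2^{-k}+K2^{-K}\le2$.

\subsection{Proof of Part 2 (Equation~\eqref{eq:part2})}
For a flat sequence of transforms, \eqref{eq:MSEd}, \eqref{eq:diverge}, and Property~\ref{prop:nu} give $\MSE\to\sigma^2$. For the OpWT, take $f=\nu$ in \eqref{eq:scales}. Since $0\le\nu(t)<\sigma^2$ for every $t>0$,
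\[
\lim_{N\to\infty}\MSE(\OpWT)=\sum_{k=1}^\infty2^{-k}\nu(d_k)<\sigma^2.
\]
This proves \eqref{eq:part2}.\hfill$\blacksquare$

\end{document}
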